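\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\e}{\epsilon}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\title{\bf Breakdown of Componentwise Minimum DPD Scatter Estimators: Dimension, Dependence and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Componentwise estimators assemble a scatter matrix from robust estimates of its entries, and their robustness is usually assessed one entry at a time. A scatter estimator, however, also breaks down when its smallest eigenvalue reaches zero. We ask how much contamination this takes for the componentwise minimum density power divergence (DPD) estimator of Chakraborty, Basu and Ghosh, with a normal working model and tuning parameter $\beta$. Each correlation has breakdown point $\beta/(1+\beta)^2$. For $0<\beta<1$, the matrix has breakdown point of exact order $1/(\sqrt p+\lambda_{\max}(\bR))$ at every $p$-variate normal distribution whose correlation matrix $\bR$ has eigenvalues bounded away from zero. The sharp constant is found for weak but widespread correlations. At $\beta=1$, the order at well conditioned models changes to $p^{-1/3}$, which is also the order for the sine-transformed Kendall matrix. At a simple two-factor model, every regular Fisher consistent componentwise estimator with bounded influence has breakdown point of order $1/p$. Independent cellwise contamination is also treated. Finally, at every non-normal scale mixture of normals, the estimator strictly inflates every non-zero correlation, and its limit can be indefinite without any contamination.
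\end{abstract}

\section{Introduction}
Discriminant analysis, outlier detection and many other multivariate methods use a scatter matrix through its inverse. The breakdown point of a scatter estimator therefore takes both ends of the spectrum into account: it is the smallest fraction of contamination that can drive the largest eigenvalue to infinity or the smallest to zero (Lopuha\"a and Rousseeuw (1991) \cite{lr}). Maronna (1976) \cite{maronna} found that monotone M-estimators have breakdown points of order at most $1/p$ in dimension $p$. Affine equivariant estimators that avoid this bound are expensive to compute.

A cheaper approach, going back to Gnanadesikan and Kettenring (1972) \cite{gk}, estimates each entry from the one or two variables concerned. Ma and Genton (2001) \cite{mg} obtained high breakdown points for such entries. The approach gained importance when Alqallaf et al.~(2009) \cite{alq} showed that independent cellwise contamination at a rate of order $1/p$ breaks the usual affine equivariant estimators. It has long been known that the assembled matrix may be indefinite, and repairs were proposed by Maronna and Zamar (2002) \cite{mz} and Higham (2002) \cite{higham}. \"Ollerer and Croux (2015) \cite{oc} and Loh and Tan (2018) \cite{lt} proved high breakdown points for precision matrix estimators built on pairwise matrices, where a penalty keeps the result non-singular. Hansen (2026) \cite{hansen} studied the loss of definiteness under random entrywise noise. We know of no work that determines how the breakdown point of the assembled matrix depends on the dimension. Entrywise bias bounds give only a lower bound of order $1/p$.

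Chakraborty et al.~(2024) \cite{cbg} introduced the componentwise minimum DPD estimator (CMDPDE), based on the divergence of Basu et al.~(1998) \cite{bhhj}. It fits the means and variances marginally and then fits each correlation with these values held fixed. They prove that the estimate is asymptotically positive definite, assuming that its limit is (their Assumption 6). Their simulations, which track the bias of the entries, show similar breakdown behaviour in all the dimensions tried. Breakdown bounds for simultaneous minimum divergence estimators are given by Roy et al.~(2023) \cite{roy}, and a related composite estimator is developed by Ghosh et al.~(2026) \cite{gab}.

In this article we ask how far the data may depart from normality before the limit of the CMDPDE ceases to be a covariance matrix. Our main findings are the following.
\begin{itemize}
\item \textbf{Exact Order of the Breakdown Point:} For $\beta<1$, the order is $1/(\sqrt p+\lambda_{\max}(\bR))$, for each correlation matrix $\bR$ with eigenvalues bounded away from zero. For $\beta=1$ and well conditioned $\bR$, it is $p^{-1/3}$.
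\item \textbf{A General Barrier:} At a two-factor model, Maronna's order $1/p$ holds for every regular Fisher consistent componentwise estimator with bounded influence.
\item \textbf{Cellwise Contamination:} Independent cellwise outliers cause a relative spectral bias that is free of the dimension. At the two-factor model they still cause breakdown at a rate of order $1/p$.
\item \textbf{Heavy Tails:} Among normal scale mixtures, the CMDPDE with a normal working model is consistent for a non-zero correlation only at the normal distribution.
\end{itemize}
Two ideas are borrowed. That a negative Taylor coefficient prevents an entrywise map from preserving positivity in all dimensions is due to Schoenberg (1942) \cite{sch}. Taylor expansions were combined with Schur products by Wegkamp and Zhao (2016) \cite{wz} to bound the sampling error of the Kendall matrix.

Section \ref{s2} defines the functional and its breakdown point. Section \ref{s3} presents the theoretical results and an example, and Section \ref{s4} contains concluding remarks. Proofs and algebraic details are given in the Appendices.

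\section{Model Set-up and the Breakdown Point}\label{s2}
\subsection{The Componentwise Minimum DPD Functional}
We fix $\beta\in(0,1]$ and use the normal working model, as in all the numerical work of \cite{cbg}. Put $b_1=\beta(1+\beta)^{-3/2}$ and $b_2=\beta(1+\beta)^{-2}$. Let $X\sim G$ in $\mathbb R^p$, $p\ge2$. After removing positive constant factors from the objective functions, the population version of the CMDPDE is as follows.

\medskip\noindent\textbf{Step 1:} For each $j$, the pair $(\mu_j,\sigma_j)$ minimizes
\begin{equation}\label{H1}
H_j(\mu,\sigma)=\sigma^{-\beta}\Big[b_1-\E\exp\Big\{-\frac{\beta(X_j-\mu)^2}{2\sigma^2}\Big\}\Big].
\end{equation}
\textbf{Step 2:} With $Z_j=(X_j-\mu_j)/\sigma_j$, the correlation $r_{jk}$ minimizes, over $-1<r<1$,
\begin{equation}\label{H2}
H_{jk}(r)=(1-r^2)^{-\beta/2}\Big[b_2-\E\exp\Big\{-\frac{\beta(Z_j^2-2rZ_jZ_k+Z_k^2)}{2(1-r^2)}\Big\}\Big].
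\end{equation}
We write $\bR(G)=((r_{jk}))$, with $r_{jj}=1$, and $\bS(G)=((\sigma_j\sigma_kr_{jk}))$. These are the best fitting parameters of \cite{cbg}, to which the estimators converge as the sample size grows.

\subsection{The Breakdown Point}
Let $\mathcal G_\e(F)$ consist of the distributions $(1-\e)F+\e Q$ with $Q$ arbitrary. The breakdown point $\e^*$ at $F$ is the supremum of those $\e$ for which, throughout $\mathcal G_\e(F)$, the minimizers exist, the $\mu_j$ are bounded, and the eigenvalues of $\bS(G)$ stay in a compact subset of $(0,\infty)$. When minimizers are not unique, this is required of every choice. For an estimator of the correlation matrix alone, only the eigenvalue condition is imposed.

The CMDPDE is equivariant under affine maps of the individual variables. At a normal $F$, therefore, $\e^*=\e^*(\bR)$ depends only on the correlation matrix $\bR=((\rho_{jk}))$, and we take $F=N(0,\bR)$.

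We write $\|\cdot\|$ for the spectral norm, so that $\|\bR\|=\lambda_{\max}(\bR)$, and $\circ$ for the entrywise product. The standard bivariate normal distribution with correlation $\rho$ is $N_\rho$.

\begin{remark}
The nearest correlation matrix to an indefinite $\bR(G)$ is singular, since otherwise it could be moved towards $\bR(G)$. Our upper bounds therefore persist after Higham's correction. If a floor is then imposed on the eigenvalues, the norm of the inverse is determined by that floor and not by the data.
\end{remark}

\section{Theoretical Results}\label{s3}
\subsection{Breakdown under the Normal Model}
\subsubsection{Technical Assumption}
\begin{assumption}\label{a1}
For a fixed $\lambda\in(0,1)$, we have $\lambda_{\min}(\bR)\ge\lambda$. In particular, $|\rho_{jk}|\le1-\lambda$ for $j\ne k$.
\end{assumption}
\noindent This excludes breakdown caused merely by a nearly singular target. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\beta$ and $\lambda$.

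\subsubsection{The Bivariate Case $(p=2)$}
Basu et al.~(1998) \cite{bhhj} obtained the value $b_1$ for the breakdown of Step 1. The correlation breaks down earlier.
\begin{theorem}[Entrywise Breakdown]\label{t1}
Under Assumption \ref{a1}, if $\e<b_2$, all minimizers exist and $\mu_j$, $\log\sigma_j$ and $(1-r_{jk}^2)^{-1}$, $j\neq k$, are bounded over $\mathcal G_\e(F)$. If $\e>b_2$, some $G\in\mathcal G_\e(F)$ gives $H_{jk}(r)\to-\infty$ as $|r|\to1$. Hence $\e^*(\bR)\le\beta/(1+\beta)^2$, with equality for $p=2$.
\end{theorem}

\subsubsection{The General Multivariate Set-up}
Define
\[
\kappa=\frac{\beta}{(1+\beta)^3},\qquad \tau=\sqrt{2-\beta}-1,\qquad \gamma=\frac{\tau e^{\tau-1}}{2\kappa}.
\]
\begin{theorem}[Breakdown of the Matrix]\label{t2}
Let $0<\beta<1$.
\begin{enumerate}
\item[(a)] For every $p\ge2$ and every $\bR$ satisfying Assumption \ref{a1},
\[
\frac{c}{\sqrt p+\|\bR\|}\le\e^*(\bR)\le\frac{C}{\sqrt p+\|\bR\|}.
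\]
\item[(b)] Along any sequence with $\lambda_{\min}(\bR)\to1$ and $\|\bR\|/\sqrt p\to\infty$, we have $\|\bR\|\,\e^*(\bR)\to1/\gamma$.
\end{enumerate}
\end{theorem}
Part (b) covers, for instance, a common correlation $\rho$ with $p^{-1/2}\ll\rho\ll1$. The constant $1/\gamma$ is about $0.74$, $1.80$ and $2.86$ for $\beta=0.1$, $0.3$ and $0.5$.

The two terms in (a) have different sources. At $\bR=\bI$, the first order effect of any contamination is a positive semi-definite matrix (off the diagonal). Breakdown then comes from the interaction of different outliers, which has size $\e^2p$. Under dependence, a single point mass has a negative first order effect of size $\e\|\bR\|$. In our constructions both effects carry the factor $1-\beta$, and the $L_2$ distance, $\beta=1$, behaves differently.

\begin{theorem}[The $L_2$ Case]\label{t3}
Let $\beta=1$, let Assumption \ref{a1} hold, and suppose that $\|\bR\circ\bR\|\le p^{1/3}$, which is true if $\|\bR\|\le p^{1/3}$. Then $\e^*(\bR)\asymp p^{-1/3}$. The same holds for the matrix $((\sin(\pi\tau^K_{jk}/2)))$ with unit diagonal, where $\tau^K_{jk}=\E\,\mathrm{sgn}(X_j-X_j')\,\mathrm{sgn}(X_k-X_k')$ is Kendall's coefficient and $X'$ is an independent copy of $X$.
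\end{theorem}

\subsection{Other Componentwise Estimators}
One may ask whether another choice of bivariate estimator would do better under strong dependence. Fix $t\in(0,1)$ and split $p=3q$ variables into three equal groups. Let $\bR_t$ have correlation $t$ within groups and $-t/2$ between groups. This is a two-factor model, with $\lambda_{\min}(\bR_t)=1-t$ and $\|\bR_t\|=1-t+tp/2$.

Let $T$ be a measurable correlation functional on bivariate distributions, symmetric in the two variables.
\begin{assumption}\label{a2}
For $\rho\in\{t,-t/2\}$, the following hold.
\begin{enumerate}
\item[(i)] $|T((1-\e)N_\rho+\e Q)-\rho|\le C_T\,\e$ for all $Q$ and all sufficiently small $\e\ge0$.
\item[(ii)] The influence function $\IF(x,y;\rho)$ of $T$ at $N_\rho$ exists, and $s\mapsto\int\IF(\cdot\,;\rho)\,dN_s$ has value $0$ and derivative $1$ at $s=\rho$.
\end{enumerate}
\end{assumption}
\noindent Part (ii) consists of the usual identities for a regular Fisher consistent functional (Hampel et al.~(1986) \cite{hampel}).

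\begin{theorem}[A General Barrier]\label{t4}
Under Assumption \ref{a2}, the unit diagonal matrix obtained by applying $T$ to all pairs has breakdown point $\asymp1/p$ at $N(0,\bR_t)$, with constants depending on $T$ and $t$. The upper bound is attained by contamination at a single point.
\end{theorem}
Two well known pairwise estimators are always positive semi-definite, and each violates a hypothesis. The Gaussian rank correlation (Boudt et al.~(2012) \cite{boudt}) has unbounded influence. The wrapped correlation (Raymaekers and Rousseeuw (2021) \cite{rr}) is not Fisher consistent.

\subsection{Cellwise Contamination}
Suppose now that each coordinate $j$ of a draw from $N(0,\bR)$ is replaced, with probability $\e_j\le\e$, by a draw from an arbitrary $Q_j$, all these choices and draws being independent. Let $\e^*_{\rm cell}(\bR)$ be the corresponding breakdown point of the CMDPDE.
\begin{theorem}[Cellwise Breakdown]\label{t5}
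Let $0<\beta\le1$ and let Assumption \ref{a1} hold. For $\e\le c$, every such $G$ satisfies $\|\bR(G)-\bR\|\le C\e\|\bR\|$. Hence $\e^*_{\rm cell}(\bR)\ge c/\|\bR\|$. For $p$ divisible by $6$, $\e^*_{\rm cell}(\bR_t)\asymp1/p$, with constants depending on $\beta$ and $t$.
\end{theorem}
Thus the cellwise breakdown point is bounded away from zero at well conditioned models. At $\bR_t$, it has the order found in \cite{alq} for affine equivariant estimators.

\subsection{Heavy-Tailed Elliptical Distributions}
Let $F$ be the distribution of $\sqrt W\,X$, where $X\sim N(0,\bR)$ with $\bR$ non-singular, and $W>0$ is independent of $X$. The multivariate $t$ distributions are examples. Any uniquely defined affine equivariant scatter functional is proportional to $\bR$ at $F$. This fails for the CMDPDE. If Step 1 has several minimizers, we use the same one for all variables.
\begin{theorem}[Inflation of Correlations]\label{t6}
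Let $0<\beta\le1$ and let $W$ be non-degenerate. Then the minimizers exist at $F$, and every minimizer in Step 2 satisfies $r_{jk}/\rho_{jk}>1$ whenever $\rho_{jk}\ne0$. Moreover, for $p=3$ there is a positive definite $\bR$ for which $\bS(F)$ is indefinite.
\end{theorem}

\subsection{Example: Distant Outliers}\label{s35}
Even outliers that receive zero weight can cause breakdown. Put
\[
c_\beta=\frac{\beta(1+\beta)}{2+\beta^2},\qquad \omega(\rho)=\frac{\rho(1-\rho^2)}{1+(1+\beta^2)\rho^2},\qquad \Omega=2\omega(t/2)-\omega(t)>0.
\]
When the outlying values tend to infinity, Appendix \ref{appB} gives
\begin{equation}\label{far}
r_{jk}-\rho_{jk}=\begin{cases}\beta^2c_\beta\,\e\,\omega(\rho_{jk})+O(\e^2)&\text{(casewise)},\\ -c_\beta(\e_j+\e_k)\,\omega(\rho_{jk})+O(\e^2)&\text{(cellwise)}.\end{cases}
\end{equation}
Take $\bR=\bR_t$ and $\e=L/p$. In the cellwise case, let $\e_j=\e$ on half of each group and $\e_j=0$ on the other half. As $p\to\infty$, an eigenvalue of $\bR(G)$ tends to
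\begin{equation}\label{eig}
1-t-\tfrac13L\beta^2c_\beta\Omega\quad\text{(casewise)},\qquad 1-t-\tfrac16(\sqrt2-1)Lc_\beta\Omega\quad\text{(cellwise)}.
\end{equation}
For $\beta=0.5$ and $t=0.8$, these limits are negative when $L>18$ and $L>9(1+\sqrt2)\approx21.7$, respectively.

\section{Concluding Remarks}\label{s4}
The entries of the CMDPDE have a breakdown point that is free of the dimension, but the matrix does not. At well conditioned normal models it improves on the order $1/p$ of monotone M-estimators. With strong common factors this advantage is lost, and by Theorem \ref{t4} no regular choice of bivariate estimator with bounded influence restores it in general. An indefinite estimate need not be a small sample effect: it can persist in the limit, under slight contamination or on clean heavy-tailed data.

All our statements concern the limiting functional. We have not found the sharp constant in the $p^{-1/2}$ regime, the dependence of the constants on $\lambda$, or the order for every $\bR$ when $\beta=1$ or the contamination is cellwise.

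\begin{appendices}
\section{Proofs of the Theorems}
\subsection{Proof of Theorem \ref{t1}}
\begin{proof}
Let $\e<b_1$. Since $b_1<1/2$, we have $1-\e>b_1$, so $H_j(0,\sigma_0)$ is negative and bounded away from zero for a large fixed $\sigma_0$, uniformly in $Q$. As $H_j\ge-\sigma^{-\beta}$, only bounded $\sigma$ can compete with this value. Also, $H_j<0$ requires the normal part of the expectation in (\ref{H1}) to exceed $b_1-\e$. This fails for small $\sigma$, and for bounded $\sigma$ and large $|\mu|$. So the minimizers in Step 1 exist and lie in a compact set not depending on $Q$.

Let $\e<b_2$. The exponential in (\ref{H2}) is at most $\exp\{-\beta(Z_j-rZ_k)^2/(2(1-r^2))\}$. Under $F$, the conditional density of $Z_j$ given $Z_k$ is bounded. The normal part of the expectation therefore tends to zero as $|r|\to1$, and $H_{jk}(r)\to\infty$, uniformly in $Q$ and $|\rho_{jk}|\le1-\lambda$. Since $H_{jk}(0)\le b_2$, the first claim follows.

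For $b_2<\e<b_1$, take $Q=\delta_0$. Both parts of the expectation in (\ref{H1}) are largest at $\mu=0$, so $\mu_j=0$. Then $H_{jk}(r)\le(1-r^2)^{-\beta/2}(b_2-\e)\to-\infty$. Larger $\e$ are covered because the neighbourhoods are nested.
\end{proof}

\subsection{Two Auxiliary Lemmas}
By Theorem \ref{t1}, for small $\e$ only $\lambda_{\min}(\bR(G))$ needs to be studied. We use Schur's product theorem and its consequence
\begin{equation}\label{schur}
\bA\succeq0,\quad \bN\preceq a\bI,\quad a\ge0\quad\Longrightarrow\quad \bN\circ\bA\preceq a\,(\max_jA_{jj})\,\bI .
\end{equation}
In particular, $1\le\|\bR\circ\bR\|\le\|\bR\|$. We also use that $|N_{jk}|\le A_{jk}$ for all $j,k$ implies $\|\bN\|\le\|\bA\|$.

Let $\xi,\xi'$ be independent standard normal variables and $h_n$ the orthonormal Hermite polynomials for their law. Put $\eta_n(x)=h_n(\sqrt\beta x)e^{-\beta x^2/2}$. The bound $|h_n(x)|\le e^{x^2/4}$ (Indritz (1961) \cite{ind}) gives $|\eta_n(x)|\le e^{-\beta x^2/4}$. Functions act on vectors coordinatewise. By Mehler's formula,
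\[
H_{jk}(r)=b_2(1-r^2)^{-\beta/2}-\E\Lambda(Z_j,Z_k;r),\qquad \Lambda(x,y;r)=(1-r^2)^{(1-\beta)/2}\sum_{n\ge0}r^n\eta_n(x)\eta_n(y).
\]
With $K_n=\E\,\eta_n(Z_j)\eta_n(Z_k)$, the equation $H_{jk}'(r)=0$ becomes
\begin{equation}\label{ee}
\frac{\beta b_2r}{(1-r^2)^{3/2}}+\frac{(1-\beta)r}{1-r^2}\sum_{n\ge0}r^nK_n=\sum_{n\ge1}nr^{n-1}K_n .
\end{equation}
On compact parameter sets, the exponentials in (\ref{H1}) and (\ref{H2}) and all their parameter derivatives are bounded, and vanish as either coordinate tends to infinity. We may thus allow outlying coordinates in the one-point compactification $\mathbb R\cup\{\infty\}$, with $\eta_n(\infty)=0$. By the continuity in the next lemma, a negative eigenvalue obtained in this way persists when $\infty$ is replaced by a large finite value.

\begin{lemma}\label{l1}
There is $\e_0>0$ such that the following hold at $(1-\e)N_\rho+\e Q$, for $\e\le\e_0$ and $|\rho|\le1-\lambda$. The minimizers are unique, and are the only stationary points within a fixed distance of the true values. They are weakly continuous in $Q$ and smooth in $(\e,\rho)$, each partial derivative being bounded uniformly in $Q$. The correlation $r(\e,\rho;Q)$ satisfies $r(0,\rho;Q)=\rho$ and, for a bounded function $a_\rho$,
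\begin{equation}\label{if}
\partial_\e r(0,\rho;Q)=\int\Big\{\frac{\partial_r\Lambda(x,y;\rho)}{V(\rho)}+a_\rho(x)+a_\rho(y)\Big\}dQ,\qquad V(\rho)=\kappa\,\frac{1+(1+\beta^2)\rho^2}{(1-\rho^2)^{2+\beta/2}}.
\end{equation}
\end{lemma}
\begin{proof}
We argue first for Step 1 and then for Step 2. For $\e\le b_2/2$, the minimizers lie in a fixed compact set, by the proof of Theorem \ref{t1}. Near this set the objective differs from its version at $\e=0$ by $O(\e)$ in every $C^k$ norm. At $\e=0$ the objective is, up to constants, the DPD from the true density $f$. It has a unique minimizer, where the Hessian is a positive multiple of $\int uu^\top f^{1+\beta}$, $u$ being the score. For small $\e$, all minimizers thus lie in a fixed ball on which the objective is uniformly convex. The implicit function theorem gives the stated regularity and (\ref{if}). The terms $a_\rho$ collect the constants and the effect of Step 1.

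It remains to compute the second derivative $V=\beta(2\pi)^\beta\int u^2f^{1+\beta}$ in Step 2. The measure $(2\pi)^\beta f^{1+\beta}$ has mass $(1-\rho^2)^{-\beta/2}/(1+\beta)$. Under its normalization,
\[
u=\frac{S_1-1}{2(1+\rho)}-\frac{S_2-1}{2(1-\rho)},
\]
where $S_1,S_2$ are independent $\chi_1^2/(1+\beta)$ variables. The second moment of $u$ is $\{1+(1+\beta^2)\rho^2\}/\{(1+\beta)(1-\rho^2)\}^2$, which gives $V$.
\end{proof}

For $G=(1-\e)N(0,\bR)+\e Q$ and $Y\sim Q$, let $\widetilde Y_j=(Y_j-\mu_j)/\sigma_j$ and $\alpha_j=\E\,\eta_1((\xi-\mu_j)/\sigma_j)$. Define
\begin{align*}
\kappa\bP&=\e\,\E\,\eta_1(\widetilde Y)\eta_1(\widetilde Y)^\top+(1-\e)\alpha\alpha^\top,\\
\kappa\bB&=\E\big[2\eta_2(Y)\eta_2(Y)^\top-(1-\beta)\eta_0(Y)\eta_0(Y)^\top\big].
\end{align*}
The matrix $\bP$ is positive semi-definite, with entries $O(\e)$.

\begin{lemma}\label{l2}
For $\e\le\e_0$ there are $d_j,d_j'=1+O(\e)$, depending only on $\e$ and the $j$-th marginal of $Q$, such that, with $M_{jk}=d_jd_k\rho_{jk}+d_j'd_k'P_{jk}$,
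\begin{equation}\label{exp}
r_{jk}=M_{jk}(1+\e B_{jk})+O(\e^3+\e\rho_{jk}^2).
\end{equation}
Consequently, $\|\bR(G)-\bM-\e\,\bM\circ\bB\|\le C(\e^3p+\e\|\bR\circ\bR\|)$.
\end{lemma}
\begin{proof}
The case $j=k$ is clear. Let $j\ne k$, $\rho=\rho_{jk}$ and $\delta=\e+|\rho|$. Put $\alpha^j_{nm}=\E\,\eta_n((\xi-\mu_j)/\sigma_j)h_m(\xi)$, so that $\sum_m(\alpha^j_{nm})^2\le1$ and
\[
K_n=(1-\e)\sum_{m\ge0}\rho^m\alpha^j_{nm}\alpha^k_{nm}+\e\,\E\,\eta_n(\widetilde Y_j)\eta_n(\widetilde Y_k).
\]
For fixed $n,m$ we have $\alpha^j_{nm}=\alpha_{nm}+O(\e)$. Here $\alpha_{nm}=0$ for odd $n+m$, and
\[
\alpha_{00}^2=(1+\beta)^{-1},\qquad 2\alpha_{20}^2=(1+\beta)^{-3},\qquad \alpha_{11}=\sqrt\kappa .
\]
Thus $r$, $K_1$ and $K_3$ are $O(\delta)$, and (\ref{ee}) gives
\begin{equation}\label{Delta}
r\Delta=K_1+O(\delta^3),\qquad \Delta=\beta b_2+(1-\beta)K_0-2K_2 .
\end{equation}
Since $\beta b_2+(1-\beta)\alpha_{00}^2-2\alpha_{20}^2=\kappa$, we also obtain
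\begin{align*}
K_1&=\kappa P_{jk}+(1-\e)\rho\,\alpha^j_{11}\alpha^k_{11}+O(\delta^3),\\
\Delta&=\kappa\{1+\e(c_j+c_k)-\e B_{jk}\}+O(\delta^2),
\end{align*}
where $c_j$ is bounded and depends only on the $j$-th marginal of $Q$. Set $d_j'=1-\e c_j$ and $d_j=d_j'\alpha^j_{11}\sqrt{(1-\e)/\kappa}$. Multiplying (\ref{Delta}) by $d_j'd_k'(1+\e B_{jk})/\kappa$ shows that
\[
D(\e,\rho):=r-M_{jk}(1+\e B_{jk})=O(\delta^3).
\]
The function $D$ has bounded third derivatives, and its Taylor polynomial of degree two at the origin must vanish. Hence
\begin{equation}\label{grad}
\partial_\e D=O(\delta^2),\qquad\partial_\rho D=O(\delta^2).
\end{equation}
As $D(0,\rho)=0$, it follows that $D=O(\e\delta^2)$, which is (\ref{exp}). The norm bound follows by entrywise domination.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}
\begin{proof}
\emph{Lower bounds.} This part is valid for $0<\beta\le1$. Put
\[
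f_+(x)=(1-\tau-\beta x^2)e^{-\beta x^2/2},\qquad f_-(x)=(1+\tau+\beta x^2)e^{-\beta x^2/2}.
\]
Using $1-\beta=\tau(\tau+2)$ and comparing coefficients, we find
\begin{equation}\label{split}
2\eta_2(x)\eta_2(y)-(1-\beta)\eta_0(x)\eta_0(y)=\frac{\tau+2}2f_+(x)f_+(y)-\frac\tau2f_-(x)f_-(y).
\end{equation}
The function $f_-$ is non-negative, with maximum $2e^{(\tau-1)/2}$ at $\beta x^2=1-\tau$. So $f_-=e^{(\tau-1)/2}(1+\varphi)$ with $|\varphi|\le1$, and
\[
\bB\succeq-\gamma\,\E(\one+\varphi(Y))(\one+\varphi(Y))^\top .
\]
With $z=\one/2+\E\varphi(Y)$, this gives
\[
\one\one^\top+\e\bB\succeq(\one-\e\gamma z)(\one-\e\gamma z)^\top-\e\gamma\bA,\qquad \bA=\E\,\varphi(Y)\varphi(Y)^\top+\e\gamma zz^\top .
\]
Here $\bA\succeq0$ has diagonal entries at most $1+C\e$. Also $\bM\succeq(1-C\e)\lambda_{\min}(\bR)\bI$ and, as $\|\bR\|\le p$, $\|\bM\|\le\|\bR\|+C\e p$. Take the entrywise product with $\bM$ and apply (\ref{schur}) and Lemma \ref{l2}. For all $Q$,
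\begin{equation}\label{low}
\lambda_{\min}(\bR(G))\ge\lambda_{\min}(\bR)-\gamma\big(\e\|\bR\|+C\e^2p\big)-C\big(\e^3p+\e\|\bR\circ\bR\|\big).
\end{equation}
This proves the lower bound in (a).

In (b), apply (\ref{schur}) with $\bR-\lambda_{\min}(\bR)\bI$ in the role of $\bA$. We get
\begin{equation}\label{weak}
\|\bR\circ\bR\|\le1+(1-\lambda_{\min}(\bR))\|\bR\|=o(\|\bR\|).
\end{equation}
For $\e=L/(\gamma\|\bR\|)$, the right side of (\ref{low}) thus tends to $1-L$. This proves the lower bound in (b).

\medskip\noindent\emph{Upper bounds in terms of $\|\bR\|$.} For a $C^2$ function $g$ on $[\lambda-1,1-\lambda]$ with $g(0)=0$, let $g[\bR]$ have off-diagonal entries $g(\rho_{jk})$ and zero diagonal. Entrywise domination gives
\begin{equation}\label{ent}
\|g[\bR]-g'(0)(\bR-\bI)\|\le\|g''\|_\infty\|\bR\circ\bR\|,\qquad \|g[\bR]\|\le2\|g\|_{C^2}\|\bR\| .
\end{equation}
Let $\Pi$ be a symmetric distribution on $\mathbb R$ and $u$ a unit vector. Draw $y_1,\dots,y_p$ independently from $(\Pi+\delta_\infty)/2$ and take $Q=\delta_y$. Put $v_j=u_j$ if $y_j$ is finite and $v_j=-u_j$ otherwise. With $\nu=(\Pi-\delta_\infty)/2$, averaging over $y$ gives
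\[
\E\,v^\top\bR(G)v=1+u^\top g_\e[\bR]u,\qquad g_\e(\rho)=\iint r(\e,\rho;\delta_{(x,x')})\,d\nu(x)\,d\nu(x').
\]
Since $\nu$ has total mass zero, $g_0=0$. Since $\nu$ is symmetric and $r(\e,0;\delta_{(x,x')})$ is odd in $x$, $g_\e(0)=0$. By Lemma \ref{l1}, $\|g_\e-\e g\|_{C^2}=O(\e^2)$, where
\[
g(\rho)=\frac1{V(\rho)}\frac{d}{d\rho}\Big\{(1-\rho^2)^{(1-\beta)/2}\sum_{n\ge0}\rho^nm_n^2\Big\},\qquad m_n=\int\eta_n\,d\nu ;
\]
the terms $a_\rho$ in (\ref{if}) integrate to zero. By (\ref{ent}), some $y$ therefore satisfies
\begin{equation}\label{att}
\lambda_{\min}(\bR(G))\le1+\e\,\lambda_{\min}(g[\bR])+C\e^2\|\bR\| .
\end{equation}

For (b), let $\Pi$ be uniform on $\pm\sqrt{(1-\tau)/\beta}$. Then $\int f_+d\nu=0$ and $\int f_-d\nu=e^{(\tau-1)/2}$, so (\ref{split}) gives
\[
g'(0)=\{2m_2^2-(1-\beta)m_0^2\}/\kappa=-\gamma .
\]
By (\ref{weak}) and (\ref{ent}), the right side of (\ref{att}) tends to $1-L$ when $\e=L/(\gamma\|\bR\|)$. This completes (b).

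For (a), let $\Pi$ be uniform on $[-a,a]$. The numbers $4am_n=\int_{-a}^a\eta_n$ are uniformly bounded. As $a\to\infty$, they tend to $\sqrt{2\pi/\beta}$ for $n=0$ and to zero for $n\ge1$. Hence, in $C^2$,
\[
16a^2g(\rho)\longrightarrow-\frac{2\pi(1-\beta)}{\beta\kappa}\,\frac{\rho}{w(\rho)},\qquad w(\rho)=\frac{1+(1+\beta^2)\rho^2}{(1-\rho^2)^{3/2}} .
\]
Let $\bN$ have off-diagonal entries $\rho_{jk}/w(\rho_{jk})$ and zero diagonal. The Taylor coefficients of $w$ are non-negative. Applying $w$ to all entries of $\bR-\lambda\bI$ thus gives a positive semi-definite matrix with diagonal $w(1-\lambda)$, whose entrywise product with $\bN$ is $\bR-\bI$. By (\ref{schur}),
\[
\lambda_{\max}(\bN)\ge\frac{\|\bR\|-1}{w(1-\lambda)} .
\]
By (\ref{ent}), a large $a=a(\beta,\lambda)$ gives $\lambda_{\min}(g[\bR])\le-c\|\bR\|$ whenever $\|\bR\|\ge2$. Then (\ref{att}) yields $\e^*\le C/\|\bR\|$ for large $\|\bR\|$. For bounded $\|\bR\|$ this bound is trivial.

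\medskip\noindent\emph{Upper bound in terms of $p$.} It remains to prove $\e^*\le C/\sqrt p$ when $p$ is large and $\|\bR\|\le\sqrt p$. An indefinite principal submatrix suffices, so we discard at most three variables and assume that $4$ divides $p$. Split the variables into four equal groups, labelled modulo $4$, and let $v_j=(-1)^i/\sqrt p$ on group $i$. Under random sign changes of the variables, $v^\top\bR v$ has mean one. Sign changes do not alter $\e^*$, so we may assume $v^\top\bR v\le1$.

Choose a label $i$ and a sign $s$ uniformly and independently. Let $Y_j=s/\sqrt\beta$ on groups $i$ and $i+1$, and $Y_j=\infty$ elsewhere. The marginals of $Q$ are identical and symmetric. Hence $\mu_j=\alpha_j=0$, and $\sigma_j,d_j,d_j'$ do not depend on $j$.

Let $A_{jk}$ be the probability that $Y_j$ and $Y_k$ are both finite. It equals $1/2$, $1/4$ or $0$ for equal, adjacent or opposite groups. Since $\eta_2(Y)=0$,
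\[
\kappa\bB=-(1-\beta)e^{-1}\bA,\qquad \kappa\bP=\e\{e^{-1}+O(\e)\}\bA ,
\]
where the factor in braces is a scalar. Now $v^\top\bA v=0$, $v^\top(\bA\circ\bA)v=p/32$ and $\bR\circ\bA\succeq0$. Lemma \ref{l2} gives
\[
v^\top\bR(G)v\le2-c\e^2p+C(\e^3p+\e\|\bR\|).
\]
For $\e=L/\sqrt p$, this is at most $2-cL^2+CL+o(1)$, which is negative for a large fixed $L$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}
\begin{proof}
For $\beta=1$ we have $\gamma=0$, and (\ref{low}) gives the lower bound.

For the upper bound, take $p$ large and four equal groups as above. Let $v=\one/\sqrt p$, and again assume $v^\top\bR v\le1$. Let the vector $s$ equal $+1$ on two randomly chosen groups and $-1$ on the others, and put $Y=\sqrt3\,s$. Then $t_{jk}=\E s_js_k$ is $1$ within groups and $-1/3$ between groups. We have $\mu_j=0$, while $\sigma_j=\sigma$, $d_j=d$ and $B_{jk}$ do not depend on the indices.

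First let $\rho=0$. For even $n$, $K_n$ does not depend on the pair, with $K_2=1/16+O(\e)$ and $K_4=3/256+O(\e)$. For odd $n$, $K_n=\e t_{jk}\eta_n(\sqrt3/\sigma)^2$. In particular $K_3=O(\e^3)$, because $h_3(\sqrt3)=0$. Equation (\ref{ee}) becomes
\[
K_1=(\tfrac14-2K_2)r+(\tfrac38-4K_4)r^3+O(\e^5).
\]
Thus $r=ut_{jk}-\frac{21}8u^3t_{jk}^3+O(\e^4)$, where $u=\e\,\eta_1(\sqrt3/\sigma)^2/(\frac14-2K_2)\asymp\e$.

By (\ref{grad}), $\partial_\rho r(\e,0)=d^2(1+\e B_{jk})+O(\e^2)$. By Lemma \ref{l1}, $\partial_\rho^2r=O(\e)$. So, with $c_3=21/8$ and a scalar $d''=1+O(\e)$,
\begin{equation}\label{cubic}
r_{jk}=d''\rho_{jk}+ut_{jk}-c_3u^3t_{jk}^3+O(\e^4+\e^2|\rho_{jk}|+\e\rho_{jk}^2),
\end{equation}
which also holds for $j=k$. We have $\sum_kt_{jk}=0$ and $\sum_kt_{jk}^3=2p/9$. The hypothesis gives $p^{-1}\sum_{j,k}\rho_{jk}^2=O(p^{1/3})$, and hence $p^{-1}\sum_{j,k}|\rho_{jk}|=O(p^{2/3})$. For $\e=Lp^{-1/3}$ we obtain
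\[
v^\top\bR(G)v\le2-cL^3+C(L^2+L)+o(1),
\]
which is negative for a large fixed $L$.

For Kendall's coefficient, let $\Phi$ and $\phi$ be the standard normal distribution function and density. Mehler's formula gives
\begin{align*}
\tau^K_{jk}(G)={}&(1-\e)^2\tfrac2\pi\arcsin\rho_{jk}+\e^2\tau^K_{jk}(Q)\\
&+2\e(1-\e)\,\E\big[(2\Phi(Y_j)-1)(2\Phi(Y_k)-1)+4\rho_{jk}\phi(Y_j)\phi(Y_k)\big]+O(\e\rho_{jk}^2).
\end{align*}
The second and third terms form a positive semi-definite matrix with entries $O(\e)$. For $z=O(\e)$,
\[
\sin(\arcsin\rho+z)=\rho\cos z+\sqrt{1-\rho^2}\,\sin z=\rho+z+O(\e^3+\e\rho^2).
\]
The smallest eigenvalue of the transformed matrix is therefore at least $(1-\e)^2\lambda-C(\e^3p+\e\|\bR\circ\bR\|)$, which gives the lower bound. For $Y=as$ with $a\to\infty$, the entries tend to $\sin\{(1-\e)^2\arcsin\rho_{jk}+ut_{jk}\}$, where $u=\pi(\e-3\e^2/4)$. This has the form (\ref{cubic}) with $c_3=1/6$, and the upper bound follows as before.
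\end{proof}

\subsection{Proof of Theorem \ref{t4}}
\begin{proof}
Write $\bR_T(G)$ for the matrix. By (i), $\|\bR_T(G)-\bR_t\|\le C_T\e p$, which gives the lower bound.

For group labels $a,b$, put $\varrho_{aa}=t$ and $\varrho_{ab}=-t/2$ if $a\ne b$, so that $\sum_{a,b}\varrho_{ab}=0$. Call $w=(w_1,w_2,w_3)$ admissible if the $w_a(\xi)$ are square integrable and have equal means. Define
\[
\mathcal Q(w)=\sum_{a,b}\E\big[w_a(\xi)w_b(\xi')\,\IF(\xi,\xi';\varrho_{ab})\big].
\]
Draw $y\sim N(0,\bI)$, take $Q=\delta_y$, and put $v_j=w_a(y_j)$ on group $a$. By (i) and dominated convergence,
\[
\E\,v^\top\bR_T(G)v=q^2\{\e\,\mathcal Q(w)+o(\e)\}+O(q).
\]
If $\mathcal Q(w)<0$, this is negative for $\e=L/p$, with $L$ a large constant and $p$ large. It thus suffices to rule out that $\mathcal Q\ge0$ on all admissible triples.

Suppose that it is, and put $\iota_m(\rho)=\E[h_m(\xi)h_m(\xi')\IF(\xi,\xi';\rho)]$. The triples $(1,1,1)$ and $(h_m,\pm h_m,0)$ give
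\[
\iota_0(t)+2\iota_0(-t/2)\ge0,\qquad |\iota_m(-t/2)|\le\iota_m(t)\quad(m\ge1).
\]
By Mehler's formula, $\int\IF(\cdot\,;\rho)\,dN_s=\sum_ms^m\iota_m(\rho)$. Hence (ii) implies
\[
0=\sum_{m\ge0}t^m\big\{\iota_m(t)+2(-\tfrac12)^m\iota_m(-t/2)\big\}.
\]
Each expression in braces is non-negative, and for $m\ge2$ it is at least $\iota_m(t)/2$. So $\iota_m(t)=0$ for all $m\ge2$.

The triples $(w_1,0,0)$ show that the kernel $\IF(\cdot\,;t)$ is positive semi-definite on functions of mean zero. By the Cauchy--Schwarz inequality, its coefficient at $h_m(x)h_n(y)$ vanishes for all $m,n\ge1$ except possibly $m=n=1$. The kernel obtained by centring $\IF(x,y;t)$ in both variables is therefore $\iota_1(t)xy$ almost everywhere. It is bounded by (i), so $\iota_1(t)=0$. But then $\int\IF(\cdot\,;t)\,dN_s$ is constant in $s$, contradicting (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t5}}
\begin{proof}
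A pair of variables with marginals $G_j,G_k$ and $\rho=\rho_{jk}$ has distribution
\[
G_j\otimes G_k+(1-\e_j)(1-\e_k)(N_\rho-N_0).
\]
This is a contamination of $N_\rho$ of size at most $2\e$, by a distribution not depending on $\rho$. So Lemma \ref{l1} applies.

Put $k_{nj}=\E\,\eta_n(Z_j)$. The location equation of Step 1 says that $k_{1j}=0$. At $\rho=0$ we have $K_n=k_{nj}k_{nk}$, so $r=0$ solves (\ref{ee}) and is the minimizer. Differentiating (\ref{ee}) in $\rho$ at this point, and using $\partial_\rho^2r=O(\e)$, we get
\[
r_{jk}=\rho_{jk}\,\frac{a_ja_k}{\beta b_2+(1-\beta)k_{0j}k_{0k}-2k_{2j}k_{2k}}+O(\e\rho_{jk}^2),\qquad a_j=(1-\e_j)\alpha^j_{11}.
\]
This also holds for $j=k$.

Give a matrix $xy^\top$ the weight $\|x\|_\infty\|y\|_\infty$. Weights are submultiplicative under entrywise products, and $\|\bR\circ xy^\top\|\le\|x\|_\infty\|y\|_\infty\|\bR\|$. The numerator and the denominator above each equal $\kappa\one\one^\top$ plus a sum of such matrices of total weight $O(\e)$. By the geometric series, their entrywise ratio is $\one\one^\top$ plus a series of total weight $O(\e)$. Hence $\|\bR(G)-\bR\|\le C\e\|\bR\|$. The upper bound at $\bR_t$ follows from (\ref{eig}), which is proved in Appendix \ref{appB}.
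\end{proof}

\subsection{Proof of Theorem \ref{t6}}
\begin{proof}
In Step 1 the best location is $\mu=0$. With $a=\beta W/\sigma^2$ and $U=(1+a)^{-1}$, the objective is $\sigma^{-\beta}(b_1-\E\sqrt U)$. It is positive for small $\sigma$, negative for large $\sigma$, and tends to zero as $\sigma\to\infty$. So a minimizer exists, and it satisfies
\begin{equation}\label{marg}
\E\,g(U)=0,\qquad g(U)=\sqrt U\,(U-1+\beta)-\beta b_1 .
\end{equation}
Put $\theta=\beta^2/(2+\beta^2)$, $\ell=(1+\theta)/\sqrt{1+\beta}$ and $y=\sqrt{(1+\beta)U}$. Direct expansion gives the identity
\begin{equation}\label{key}
U(U-1+\beta)-\beta b_2-\ell g(U)=\frac{(y-1)^2\{y^2+(1-\theta)y+\theta\beta^2\}}{(1+\beta)^2}.
\end{equation}
The right side is positive unless $y=1$.

Write $\rho=\rho_{jk}$ and $H=H_{jk}$. Integrating over $Z_j\pm Z_k$ given $W$, we find
\[
H(r)=(1-r^2)^{-\beta/2}(b_2-\E\bar U),\qquad \bar U=\sqrt{U_+U_-},\qquad U_\pm=\Big(1+a\frac{1\pm\rho}{1\pm r}\Big)^{-1}.
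\]
Thus $H(r)\to\infty$ as $|r|\to1$, and a minimizer exists. By symmetry, assume $\rho>0$. The formula
\[
\bar U^{-2}=1+2a\frac{1-\rho r}{1-r^2}+a^2\frac{1-\rho^2}{1-r^2}
\]
shows that $H(r)<H(-r)$ for $r>0$. It therefore suffices to prove $H'<0$ on $[0,\rho]$. On this interval the same formula gives $U_+\le U\le\bar U\le U_-$. Differentiation yields
\begin{equation}\label{der}
-(1-r^2)^{1+\beta/2}H'(r)=\E\,\bar U\Big\{r\Big(\frac{U_++U_-}2-1+\beta\Big)+\frac{U_--U_+}2\Big\}-\beta b_2r .
\end{equation}
This is positive at $r=0$. For $0<r\le\rho$, it is at least $r\,\E(\psi-\beta b_2)$, where $\psi=\bar U(U_--1+\beta)$. We bound $\psi$ in two cases.

If $U_-\ge1-\beta$, then $\psi\ge U(U-1+\beta)$. By (\ref{key}), $\psi-\beta b_2\ge\ell g(U)$, strictly unless $y=1$.

If $U_-<1-\beta$, then $\bar U\le\sqrt{(1-\beta)U}\le\ell\sqrt U$ and $0>U_--1+\beta\ge U-1+\beta$. Hence $\psi\ge\ell\sqrt U(U-1+\beta)$. Since $b_2<\ell b_1$, we get $\psi-\beta b_2>\ell g(U)$.

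As $W$ is non-degenerate, $y\ne1$ with positive probability. So (\ref{marg}) gives $\E(\psi-\beta b_2)>0$, and every minimizer exceeds $\rho$.

For $\rho=1/2$ we have shown that $H'<0$ on $[0,1/2]$. By continuity, this remains true for some $\rho<1/2$. Take $p=3$ and all correlations equal to $-\rho$. Then $\bR$ is positive definite, but every $r_{jk}$, $j\neq k$, is below $-1/2$, so $\one^\top\bR(F)\one<0$.
\end{proof}

\section{Algebraic Details of the Example}\label{appB}
Use the notation of the last proof with $W\equiv1$, and first take all $\e_j=\e$. Outliers at infinity multiply the expectation in Step 1 by $1-\e$. They multiply that in Step 2 by $m=1-\e$ (casewise) or $m=(1-\e)^2$ (cellwise). The marginal equation becomes $(1-\e)y(y^2-1+\beta^2)=\beta^2$, so $y=1+\theta\e+O(\e^2)$. At $r=\rho$, Equation (\ref{der}) becomes
\[
-(1-\rho^2)^{1+\beta/2}H'(\rho)=\rho\{mU(U-1+\beta)-\beta b_2\}=\rho\beta b_2\Big(\frac{my}{1-\e}-1\Big).
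\]
Since $r-\rho=-H'(\rho)/V(\rho)+O(\e^2)$, this gives (\ref{far}) for equal rates. By (\ref{if}), the first order term in the cellwise case is linear and symmetric in $(\e_j,\e_k)$, which gives (\ref{far}) in general. We have $\Omega>0$ because $\omega(\rho)/\rho$ is strictly decreasing on $(0,1)$.

In the casewise case, $\one$ is an eigenvector of $\bR(G)$, with eigenvalue $1-t-q\e\beta^2c_\beta\Omega+O(\e+q\e^2)$. In the cellwise case, consider the vectors taking one value on the contaminated variables and another on the rest. On this two-dimensional space, $\bR(G)$ acts as
\[
(1-t)\bI+\frac{q\e c_\beta\Omega}{2}\begin{bmatrix}2&1\\1&0\end{bmatrix}+O(\e+q\e^2).
\]
The $2\times2$ matrix in brackets has eigenvalues $1\pm\sqrt2$. Setting $\e=L/p$ and $q=p/3$ proves (\ref{eig}).
\end{appendices}

\end{document}
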